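\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cont}{\mathcal{C}}
\newcommand{\dL}{\,\mathrm{dL}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A short consistency proof for broadband Whittle estimation\\
of long range dependent trawl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Doukhan, Roueff and Rynkiewicz studied the Whittle estimator of a spectral
density $c^*(f_{d^*}+h^*)$, where $f_{d^*}$ is the ARFIMA$(0,d^*,0)$ density
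and $h^*$ is a continuous function. Their main theorem asserts strong
consistency under ergodicity alone. We give a short and self-contained proof.
A single continuous weight absorbs the singularity at frequency zero, and one
passage to the limit then handles all three parameters. For $d^*>0$ we obtain
the theorem exactly as stated. For $d^*=0$ the original statement lacks an
identifiability condition on $(c^*,h^*)$. We give the necessary and sufficient
one, and show that the memory parameter and the spectral density are estimated
consistently even without it. We also derive the accompanying covariance
bounds for trawl processes without weak dependence indices.
\end{abstract}

\medskip
\noindent{\it Keywords:} Whittle estimator; strong consistency; long memory;
trawl processes

\noindent{\it MSC:} 62M10; 62M15; 62F12

\section{Introduction}

Discrete time trawl processes, introduced in \cite{DJLS} as counterparts of
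the continuous time models of \cite{BLSV}, are the time series
\begin{equation}\label{eq:trawl}
X_k=\sum_{j=0}^\infty\gamma_{k-j}(a_j)\;,\qquad k\in\Z\;,
\end{equation}
built from the following ingredients.
\begin{enumerate}[label=(A-\arabic*),series=hyp]
\item\label{A1} The $\gamma_k$ are independent copies of a \emph{seed process}
$(\gamma(u))_{u\in\R}$, the real numbers $a_j$ tend to zero, and
$\sum_{j\geq0}\big(|\E\gamma(a_j)|+\var\gamma(a_j)\big)<\infty$.
\end{enumerate}
Such series can be non-linear, integer valued and long range dependent. For
many seeds, Doukhan, Roueff and Rynkiewicz \cite{DRR} found that the spectral
density $f$, normalized by
$\cov(X_0,X_k)=\int_{-\pi}^{\pi}f(\lambda)\rme^{\rmi k\lambda}\,\mathrm d\lambda$,
has the additive form
\begin{equation}\label{eq:f}
f=c^*\,(f_{d^*}+h^*)\;,\qquad\text{where}\quad
f_d(\lambda)=\frac1{2\pi}\,|1-\rme^{-\rmi\lambda}|^{-2d}\;.
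\end{equation}
Here $c^*>0$, $d^*\in[0,1/2)$, and $h^*$ lies in the space $\cont$ of real
continuous functions on $\T=\R/2\pi\Z$, with the uniform norm. We represent
frequencies in $[-\pi,\pi]$ and write $\mathrm L$ for the uniform probability
on $\T$. As usual $f_0\equiv1/(2\pi)$, $f_d(0)=\infty$ for $d>0$, and
$1/\infty=0$.

For $\theta=(d,h)$ put $g_\theta=f_d+h$. With $\bar X_n$ the mean of
$X_1,\dots,X_n$, the periodogram and the Whittle contrast are
$$
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{k=1}^n(X_k-\bar X_n)\,
\rme^{-\rmi k\lambda}\Big|^2,\qquad
\Lambda_n(\theta)=\ln\int\frac{I_n}{g_\theta}\dL+\int\ln g_\theta\dL\;.
$$
The estimator of \cite{DRR} consists of a near minimizer
$\hat\theta_n=(\hat d_n,\hat h_n)$ of $\Lambda_n$, together with
$$
\hat c_n=\int\frac{I_n}{g_{\hat\theta_n}}\dL\qquad\text{and}\qquad
\hat f_n=\hat c_n\,g_{\hat\theta_n}\;.
$$
Two assumptions on the observed process appear in that paper. The first serves
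for this broadband estimator, the second only for covariance and pointwise
estimation.
\begin{enumerate}[resume*=hyp]
\item\label{A2} $X$ is strictly stationary and ergodic, and $\E X_0^2<\infty$.
\item\label{A3} For some $C>0$ and $s_0\in(0,1)$, whenever
$t_1\leq t_2\leq t_3\leq t_4$,
\begin{align*}
|\cov(X_{t_1},X_{t_2})|&\leq C\,(1+t_2-t_1)^{-s_0}\;,\\
|\cov(X_{t_1}X_{t_2},X_{t_3}X_{t_4})|&\leq C\,(1+t_3-t_2)^{-s_0}\;,\\
|\cov(X_{t_1}X_{t_2}X_{t_3},X_{t_4})|&\leq C\,(1+t_4-t_3)^{-s_0}\;.
\end{align*}
\end{enumerate}

Our aim is a simple proof of the main result of \cite{DRR}, its Theorem~2, on
the strong consistency of $(\hat c_n,\hat d_n,\hat h_n)$ under~\ref{A2}.
Results of this kind go back to Hannan \cite{Han}; see also
\cite[Theorem~1]{FT}, \cite[Section~10.8]{BD} and \cite[Theorem~8.2.1]{GKS}.
The classical argument needs the reciprocal of the spectral density, possibly
regularized, to be jointly continuous in the parameter and the frequency. This
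fails here, since $1/f_d(0)$ jumps from $0$ to $2\pi$ at $d=0$. The proof in
\cite{DRR}, the only one we know for the present model, therefore goes another
way. It brackets $f_d$ between two families of envelopes, proves four lemmas
on the model and on a truncated contrast, covers the parameter set by finitely
many brackets, and treats $\hat c_n$ by a further bracketing argument.

We show that Hannan's subsequence scheme can be kept after all. If
$\theta_n\to\theta$, then for each small $\delta>0$ the difference
$|1/g_{\theta_n}-1/g_\theta|$ is eventually dominated by a fixed multiple of
the continuous weight $\delta/(\delta\vee|\lambda|)$, whose integral against
$f$ vanishes as $\delta\to0$. One may thus pass to the limit directly in the
inequality defining $\hat\theta_n$, and the limit of $\hat c_n$ comes out of
the same step. Envelopes, Lipschitz estimates and coverings are not needed.
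The principle at work, that weak convergence ignores a failure of continuous
convergence on a null set, is well known (\cite[Theorem~5.5]{Bil},
\cite{Ser}); we prove the instance we use. Apart from elementary analysis, the
consistency proof quotes only Birkhoff's ergodic theorem.

One correction is unavoidable. When $d^*=0$, the triplet $(c^*,d^*,h^*)$ need
not be determined by $f$, and then the assertions of \cite[Theorem~2]{DRR} on
$\hat c_n$ and $\hat h_n$ can fail. We prove that theorem in every case in
which it is true, and we determine these cases. All references to \cite{DRR}
concern the arXiv version of January 2020.

Section~\ref{sec:main} contains the statements. Section~\ref{sec:ex} gives
examples, including a counterexample at $d^*=0$. The proofs are gathered in
Section~\ref{sec:proofs}, where Section~\ref{sec:cons} holds the entire proof
of the consistency theorem. Section~\ref{sec:concl} concludes.

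\section{Main results}\label{sec:main}

\subsection{Results on trawl processes}

We begin with the result that links the model to the assumptions,
\cite[Lemma~1 and Theorem~1]{DRR}. It plays no role in the consistency proof,
but it also has a brief proof, given in Section~\ref{sec:trawl}. Write
$\tilde\gamma(u)=\gamma(u)-\E\gamma(u)$ and
$T_q(r)=\sum_{j\geq r}\E|\tilde\gamma(a_j)|^q$.

\begin{theo}\label{theo:trawl}
Under~\ref{A1}, the process~\eqref{eq:trawl} satisfies~\ref{A2}. It also
satisfies~\ref{A3}, with exponent $s_0\in(0,1)$, if $T_2(r)=O(r^{-2s_0})$ and
one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $T_4(0)<\infty$ and $T_4(r)=O(r^{-4s_0})$;
\item $T_6(0)<\infty$.
\end{enumerate}
\end{theo}

\subsection{Parametric Whittle estimation}

The contrast is minimized over sets $K_n$ subject to the same assumption as in
\cite{DRR}.
\begin{enumerate}[resume*=hyp]
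\item\label{A4} The set $K\subset[0,1/2]\times\cont$ is compact, and
$g_\theta>0$ on $\T$ for each $\theta\in K$. The sets $K_n\subset K$ contain
points $\theta_n^*=(d^*,h_n^*)$ with $h_n^*\to h^*$ in $\cont$.
\end{enumerate}
Let $K_\infty\subset K$ be the set of subsequential limits of sequences
$\theta_n\in K_n$. It contains $\theta^*=(d^*,h^*)$. The next condition
concerns the case $d^*=0$ only.
\begin{enumerate}[resume*=hyp]
\item\label{A5} If $(0,h)\in K_\infty$ and $f_0+h$ is proportional to
$f_0+h^*$, then $h=h^*$.
\end{enumerate}

\begin{theo}\label{theo:cons}
Let $X$ satisfy~\ref{A2} and have the spectral density~\eqref{eq:f}, and
assume~\ref{A4}. Consider any $\hat\theta_n=(\hat d_n,\hat h_n)\in K_n$ with
\begin{equation}\label{eq:near}
\Lambda_n(\hat\theta_n)\leq\inf_{K_n}\Lambda_n+o(1)\qquad\text{a.s.}
\end{equation}
Then, with probability one:
\begin{enumerate}[label=(\alph*)]
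\item $\hat d_n\to d^*$, and $\hat f_n\to f$ uniformly on compact subsets of
$\T\setminus\{0\}$;
\item $\hat c_n\to c^*$, and $\hat h_n\to h^*$ uniformly on $\T$, provided that
$d^*>0$, or that $d^*=0$ and~\ref{A5} holds.
\end{enumerate}
\end{theo}

The proof is in Section~\ref{sec:cons}. The proviso in (b) cannot be weakened,
by the following converse, proved in Section~\ref{sec:sharp}.

\begin{prop}\label{prop:sharp}
Let $X$, $K$ and $(K_n)$ be as in Theorem~\ref{theo:cons}. If $d^*=0$
and~\ref{A5} fails, then~\eqref{eq:near} is satisfied by a sequence
$\hat\theta_n\in K_n$ for which, a.s., $\hat c_n\not\to c^*$ and
$\hat h_n\not\to h^*$.
\end{prop}

\section{Examples}\label{sec:ex}

\subsection{Long memory and normalized parameter sets}

For L\'evy, mixed Poisson and binomial seeds with
$0\leq a_j=c\,j^{-\alpha}(1+O(1/j))$, $c>0$ and $1<\alpha<2$, the
form~\eqref{eq:f} is obtained in \cite[Proposition~2]{DRR} with
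$d^*=1-\alpha/2>0$. Condition~\ref{A5} is thus irrelevant for the processes
that motivate the theorem. When $d^*=0$, it holds as soon as $h(0)$, or
$\int h\dL$, is the same for all $(0,h)\in K$, since the proportionality
factor must then be $1$.

\subsection{White noise}

Let the $X_k$ be independent and standard normal, so that~\eqref{eq:f} holds
with $(c^*,d^*,h^*)=(1,0,0)$. Take $K_n=K=\{(0,0),(0,f_0)\}$, which
satisfies~\ref{A4}. Multiplying $g_\theta$ by a positive constant leaves the
contrast unchanged, so $\hat\theta_n=(0,f_0)$ is an exact minimizer. Yet
$\hat h_n=f_0\neq h^*$ and $\hat c_n\to1/2\neq c^*$. Hence
\cite[Theorem~2]{DRR} does need amending at $d^*=0$. Its proof takes Jensen's
inequality to be strict when $g_\theta$ and $g_{\theta^*}$ are different,
whereas they must be non-proportional.

\subsection{ARFIMA models}

The application to ARFIMA models, \cite[Corollary~3]{DRR}, remains valid at
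$d^*=0$. Our argument gives it directly, with no change of parameters; see
Section~\ref{sec:arfima}. For this example only, let $\theta=(d,\Phi,\Theta)$,
where $d\in[0,1/2)$ and $\Phi,\Theta$ are coprime real polynomials of bounded
degree, equal to $1$ at the origin and without zeros in the closed unit disc.
Put $g_\theta(\lambda)=f_d(\lambda)\,
|\Theta(\rme^{-\rmi\lambda})/\Phi(\rme^{-\rmi\lambda})|^2$.

\begin{cor}\label{cor:arfima}
Let $K$ be a compact set of such parameters. Let $X$ satisfy~\ref{A2} and have
spectral density $\sigma_*^2g_{\theta^*}$, with $\theta^*\in K$ and
$\sigma_*>0$. If $\hat\theta_n\in K$ a.s.\ minimizes
$\ln\int(I_n/g_\theta)\dL$ over $K$ up to $o(1)$, then
$\hat\theta_n\to\theta^*$ and $\int(I_n/g_{\hat\theta_n})\dL\to\sigma_*^2$
a.s.
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{On trawl processes}\label{sec:trawl}

As in \cite{DRR}, we split off the remote past and use the inequalities of
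H\"older and Rosenthal, but we apply them directly to the three covariances.
Rosenthal's inequality \cite[Theorem~2.9]{Pet} states that, for independent
centered $\xi_j$ and $u\geq2$,
$$
\Big\|\sum_j\xi_j\Big\|_u\leq C_u\Big(\sum_j\E|\xi_j|^u\Big)^{1/u}
+C_u\Big(\sum_j\E\xi_j^2\Big)^{1/2}.
$$
It extends to a.s.\ convergent series by Fatou's lemma.

\begin{proof}[Proof of Theorem~\ref{theo:trawl}]
By~\ref{A1}, the series~\eqref{eq:trawl} of independent terms converges a.s.\
and in $L^2$. Being a fixed measurable function of a shifted i.i.d.\ sequence,
$X$ is stationary and ergodic.

Let $(p,q)=(4,4)$ in case (i) and $(p,q)=(6,2)$ in case (ii), so that
$3/p+1/q=1$. Given $s\in\Z$, set
$R_t=\sum_{j\geq t-s}\tilde\gamma_{t-j}(a_j)$ and $Y_t=X_t-R_t$ for $t\geq s$.
The $Y_t$ involve only the $\gamma_k$ with $k>s$, so $(Y_t)_{t\geq s}$ is
independent of $(X_k)_{k\leq s}$. Rosenthal's inequality gives, with $C$ free
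of $s$ and $t$,
$$
\|X_t\|_p+\|Y_t\|_p\leq C\;,\qquad\|R_t\|_q\leq C\,(1+t-s)^{-s_0}\;.
$$
Taking $s=t_1$, $t_2$ and $t_3$ respectively, independence yields
\begin{align*}
\cov(X_{t_1},X_{t_2})&=\cov(X_{t_1},R_{t_2})\;,\\
\cov(X_{t_1}X_{t_2},X_{t_3}X_{t_4})
&=\cov(X_{t_1}X_{t_2},\,R_{t_3}X_{t_4}+Y_{t_3}R_{t_4})\;,\\
\cov(X_{t_1}X_{t_2}X_{t_3},X_{t_4})&=\cov(X_{t_1}X_{t_2}X_{t_3},R_{t_4})\;.
\end{align*}
Once expanded, each term on the right has one factor $R$ and at most three
factors $X$ or $Y$. H\"older's inequality now gives~\ref{A3}.
\end{proof}

\subsection{Consistency of parametric Whittle estimation}\label{sec:cons}

We use three properties of the model.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $\theta_n\to\theta$ in $K$, then $g_{\theta_n}\to g_\theta$
uniformly on compact subsets of $\T\setminus\{0\}$.
\item\label{P2} For each $\theta\in K$, $1/g_\theta\in\cont$.
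\item\label{P3} For some $m,M>0$, $m\leq g_\theta(\lambda)\leq M/|\lambda|$ on
$K\times\T$.
\end{enumerate}
The first two are immediate from the formula for $f_d$ and from $g_\theta>0$.
The upper bound in~\ref{P3} holds because
$|1-\rme^{-\rmi\lambda}|\geq|\lambda|/\pi$, $d\leq1/2$, and $h$ is uniformly
bounded on $K$. For the lower bound, note that since $d\geq0$,
$$
g_\theta(\lambda)=\sup_{\epsilon>0}\Big\{\frac1{2\pi}
\big(|1-\rme^{-\rmi\lambda}|+\epsilon\big)^{-2d}+h(\lambda)\Big\}\;.
$$
A supremum of continuous functions of $(\theta,\lambda)$ is lower
semicontinuous. It therefore attains its infimum on the compact set
$K\times\T$, and this infimum is positive by~\ref{A4}.

The first lemma is classical \cite{Han}.

\begin{lem}\label{lem:ergo}
On an event $\Omega_0$ of probability one,
$\int I_n\varphi\dL\to\int f\varphi\dL$ for all $\varphi\in\cont$.
\end{lem}

\begin{proof}
Birkhoff's theorem, applied to $(X_j)$ and $(X_jX_{j+|k|})$, shows that a.s.,
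for all $k\in\Z$,
$$
\int_{-\pi}^\pi I_n(\lambda)\,\rme^{\rmi k\lambda}\,\mathrm d\lambda
=\frac1n\sum_{j=1}^{n-|k|}(X_j-\bar X_n)(X_{j+|k|}-\bar X_n)
\longrightarrow\cov(X_0,X_k)\;.
$$
This is the claim for trigonometric polynomials. It extends to $\cont$ by
density, since $I_n\geq0$ and $\int I_n\dL$ is bounded (take $k=0$).
\end{proof}

\begin{lem}\label{lem:key}
Fix an outcome in $\Omega_0$. If $\theta_n\to\theta$ in $K$ along a
subsequence of the integers, then along that subsequence
$$
\int\frac{I_n}{g_{\theta_n}}\dL\to\int\frac f{g_\theta}\dL\in(0,\infty)
\qquad\text{and}\qquad
\int\ln g_{\theta_n}\dL\to\int\ln g_\theta\dL\in\R\;.
$$
\end{lem}

\begin{proof}
The second limit is dominated convergence, by~\ref{P1} and~\ref{P3}. For the
first, let $0<\delta<\pi$ and
$w_\delta(\lambda)=\delta/(\delta\vee|\lambda|)$. For large $n$,
\begin{equation}\label{eq:weight}
\Big|\frac1{g_{\theta_n}}-\frac1{g_\theta}\Big|\leq\frac{w_\delta}m
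\qquad\text{on }\T\;.
\end{equation}
Indeed, for $|\lambda|\leq\delta$ we have $w_\delta=1$ and both reciprocals
lie in $[0,1/m]$. Elsewhere $w_\delta\geq\delta/\pi$, while the left side
tends to zero uniformly by~\ref{P1} and~\ref{P3}.
Integrate~\eqref{eq:weight} against $I_n$ and apply Lemma~\ref{lem:ergo} to
the continuous functions $1/g_\theta$ and $w_\delta$:
$$
\limsup_n\Big|\int\frac{I_n}{g_{\theta_n}}\dL-\int\frac f{g_\theta}\dL\Big|
\leq\frac1m\int f\,w_\delta\dL\;.
$$
Since $f$ is integrable, the right side tends to zero as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cons}]
Fix an outcome in $\Omega_0$ for which~\eqref{eq:near} holds. As $K$ is
compact, it suffices to prove the stated limits along any subsequence on which
$\hat\theta_n$ converges, say to $\theta=(d,h)\in K_\infty$. By
Lemma~\ref{lem:key}, $\hat c_n\to c:=\int(f/g_\theta)\dL$. The same lemma,
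applied to both sides of
$\Lambda_n(\hat\theta_n)\leq\Lambda_n(\theta_n^*)+o(1)$, gives
$$
\ln c+\int\ln g_\theta\dL\;\leq\;\ln c^*+\int\ln g_{\theta^*}\dL
\;=\;\int\ln f\dL\;.
$$
In other words $\ln\int(f/g_\theta)\dL\leq\int\ln(f/g_\theta)\dL$. By the
equality case of Jensen's inequality, $f/g_\theta=c$ almost everywhere, and by
continuity
\begin{equation}\label{eq:ident}
c\,g_\theta=f\qquad\text{on }\T\setminus\{0\}\;.
\end{equation}

Consequently $c\,f_d-c^*f_{d^*}=c^*h^*-c\,h$ is bounded. Since
$2\pi f_d(\lambda)\sim|\lambda|^{-2d}$ as $\lambda\to0$, this forces $d=d^*$.
With~\ref{P1} and~\eqref{eq:ident}, we have proved (a). If $d^*>0$,
boundedness also forces $c=c^*$, and then $h=h^*$. If $d^*=0$,
then~\eqref{eq:ident} and~\ref{A5} give $h=h^*$, and then $c=c^*$. This
proves (b).
\end{proof}

\subsection{The non-identifiable case: proof of
Proposition~\ref{prop:sharp}}\label{sec:sharp}

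Since~\ref{A5} fails, there is $\theta=(0,h)\in K_\infty$ with $h\neq h^*$ and
$f=c\,g_\theta$, where necessarily $c\neq c^*$. Choose $\hat\theta_n\in K_n$
converging to $\theta$ along an infinite set $S$ of integers, and put
$\hat\theta_n=\theta_n^*$ for $n\notin S$. On $\Omega_0$, Lemma~\ref{lem:key}
gives $\Lambda_n(\hat\theta_n)\to\int\ln f\dL$, and
$(\hat c_n,\hat h_n)\to(c,h)$ along $S$. For an arbitrary sequence
$\theta_n\in K_n$, compactness, Lemma~\ref{lem:key} and Jensen's inequality
give $\liminf_n\Lambda_n(\theta_n)\geq\int\ln f\dL$. Thus
$\liminf_n\inf_{K_n}\Lambda_n\geq\int\ln f\dL$, and $\hat\theta_n$
satisfies~\eqref{eq:near}.\qed

\subsection{The ARFIMA case: proof of
Corollary~\ref{cor:arfima}}\label{sec:arfima}

The factor $|\Theta/\Phi|^2$ is positive and continuous on $K\times\T$,
so~\ref{P1}--\ref{P3} hold. Moreover $\int\ln g_\theta\dL=-\ln(2\pi)$ for all
$\theta$, because $\ln|1-\rho\,\rme^{-\rmi\lambda}|$ has mean zero for complex
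$|\rho|\leq1$. Hence $\hat\theta_n$ satisfies~\eqref{eq:near} with $K_n=K$.
The derivation of~\eqref{eq:ident} used nothing about the model beyond
compactness and~\ref{P1}--\ref{P3}. With $\theta_n^*=\theta^*$, it shows that
along any subsequence where $\hat\theta_n\to\theta$, the integrals
$\int(I_n/g_{\hat\theta_n})\dL$ tend to a number $c$ with
$c\,g_\theta=\sigma_*^2g_{\theta^*}$.

Integrating logarithms gives $c=\sigma_*^2$, and letting $\lambda\to0$ gives
$d=d^*$. The rational function $\Theta\Phi^*/(\Theta^*\Phi)$ then has modulus
one on the unit circle. It has no zero or pole in the closed disc and equals
$1$ at the origin. By the maximum principle it is identically $1$, and
coprimality yields $(\Phi,\Theta)=(\Phi^*,\Theta^*)$.\qed

\section{Conclusion}\label{sec:concl}

The discontinuity of the model at $d=\lambda=0$ is handled by the single
inequality~\eqref{eq:weight}. After that, the infinite dimensional parameter
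$h$, the varying sets $K_n$ and the scale $c^*$ require no separate treatment.
The only real obstruction at $d^*=0$ is the identifiability of the scale, and
it affects neither $\hat d_n$ nor $\hat f_n$. Like the original proof, the
argument is qualitative and gives no rate of convergence.

\end{document}
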